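# The Lifetime of Emergent Equivariance in Deep Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ensembles trained with full data augmentation are equivariant even when their members are not. For a continuous group, a stored training set contains only finitely many transformations. In kernel and linear models, the resulting error vanishes as their number $N$ grows. We show that this fails at finite width. Consider tanh networks of any depth and width, trained by gradient flow with weight decay on $N$ random augmentations, on a task where they can beat the zero predictor. The invariance error of the converged infinite ensemble stays bounded away from zero as $N\to\infty$, even on the data manifold. The ensemble is nearly invariant for a total training time of $O(\sqrt N)$, and this order is attained.

## 1 Introduction

Gerken and Kessel (2024) proved that an ensemble of infinitely wide networks trained on fully augmented data is equivariant at all times. For a continuous group, their Lemma 6.2 bounds the invariance error by a multiple of $\epsilon$ when one augments with an $\epsilon$-dense finite subgroup. Groups such as $SO(3)$ have no fine finite subgroups, so one uses random subsets instead. They suggest that the bound can then be expected to hold in expectation, and they leave finite width open.

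Nordenfors and Flinth (2024) showed that the exact theorem holds at finite width. The main message of this paper is that the approximate theorem has no such extension. If all members train on the same $N$ random augmentations, then $\epsilon\to0$ as $N\to\infty$, but the error of the converged ensemble does not tend to zero. No bound that vanishes with $\epsilon$ can hold uniformly in training time.

The mechanism is as follows. Under full augmentation, each member breaks the symmetry and the members spread uniformly over group orbits of minima. Sampling tilts these orbits by an amount of order $N^{-1/2}$. The size of the tilt sets the speed at which members slide, while its shape determines where they stop. After a time of order $\sqrt N$, they gather near finitely many networks, whose average cannot be invariant. We make this argument rigorous without any nondegeneracy assumption on the loss.

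Our contributions are:

- We prove that the converged ensemble has an invariance error bounded below independently of $N$, and that it is nearly invariant for a total time of only $O(\sqrt N)$ (Theorem 5.5).
- We show that $\sqrt N$ is sharp: if fully augmented training converges to local minima, invariance persists up to any time $o(\sqrt N)$ (Theorem 6.1).
- For the activation $\tanh^2$, we give a lower bound that holds for all widths at once, including widths far larger than $N$ (Theorem 6.2).

## 2 Related Works

**Emergent equivariance.** Besides the two works above, Maass and Fontbona (2024) treat the mean-field limit and Huang et al. (2026) treat a diffusion model of SGD. These guarantees require the training procedure to be exactly symmetric in distribution.

**Partial augmentation.** The closest results are those of Klintebäck et al. (2026), who obtain an error of order $N^{-1/2}$ for polynomial least squares with $N$ random rotations. Tahmasebi et al. (2026) show that random subsets recover the statistical benefit of full augmentation for projection estimators, while exact invariance needs the whole group. Both concern linear estimators. Our lower bound rules out even asymptotic invariance for trained networks.

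**Perturbed landscapes.** Slow drift along weakly broken symmetries is familiar from physics and was studied in learning by Bamler and Mandt (2018). Mei et al. (2018) compare empirical and population critical points in the nondegenerate case. The Gaussian limit of a degenerate empirical loss is central to Watanabe (2009). Describing limits of critical points by a stratification is an idea from singularity theory; see Maxim et al. (2020). Step 1 below adapts these ideas.

**Analytic continuation of networks.** Fefferman (1994) and Vlačić and Bölcskei (2021) continue tanh networks to complex inputs to prove identifiability. We apply this technique along group orbits.

## 3 Deep Ensembles and Gradient Flow

**Networks.** Let $f_\theta:\mathbb R^d\to\mathbb R$, $\theta\in\mathbb R^P$, be a fully connected network with biases, at least one hidden layer, and an affine output layer with parameters $\theta^{\rm out}$. The activation is $\sigma(s)=Q(\tanh\beta s)$ for a polynomial $Q$ and $\beta>0$. This includes tanh and the logistic function.

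**Deep ensemble.** Members start at $\theta_0\sim p$ and follow the gradient flow $\dot\theta_t=-\nabla L_N(\theta_t)$ of the loss defined below. As in Gerken and Kessel, the ensemble is the exact expectation
$$\bar f_t=\mathbb E_{\theta_0\sim p}\,f_{\theta_t},$$
so there is no Monte Carlo error.

## 4 Invariance and Random Augmentation

**Augmentation.** A compact connected Lie group $G$ acts orthogonally on $\mathbb R^d$. The data are $(x_i,y_i)_{i=1}^m$. One augmentation is a tuple $\mathbf g=(g_1,\dots,g_m)$ drawn from the Haar measure of a group $K$. For *independent* sampling, $K=G^m$. For *shared* sampling, $K$ is the diagonal copy of $G$, so one transformation is applied to the whole dataset.

We draw $\mathbf g^1,\dots,\mathbf g^N$ independently, once, and use them for every member. With weight decay $\lambda>0$, put
$$\ell_\theta(\mathbf g)=\frac1{2m}\sum_i\big(f_\theta(g_ix_i)-y_i\big)^2,\qquad L_N(\theta)=\frac1N\sum_{k=1}^N\ell_\theta(\mathbf g^k)+\frac\lambda2|\theta|^2 .$$
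The fully augmented loss is $L=\mathbb EL_N$.

**Invariance error.** For a function $u$ on the data manifold $\mathcal M=\bigcup_iGx_i$, define
$$\Delta(u)=\max_i\sup_{g\in G}|u(gx_i)-u(x_i)|,\qquad \langle u,y\rangle=\frac1m\sum_iy_i\int_Gu(gx_i)\,dg .$$
A lower bound on $\Delta$ also bounds the error over any larger set of inputs.

**Lemma 4.1 (Confinement).** *There is a closed ball $B=\{|\theta|\le R\}$ with the following properties, uniformly over the flows of $L$ and of all $L_N$. For each $R_0$ there is $T$ such that $|\theta_0|\le R_0$ implies $\theta_t\in B$ for $t\ge T$. All critical points lie in $B$, every trajectory converges, and $\sup_{t,x}|f_{\theta_t}(x)|\le C(1+|\theta_0|)$.*

*Proof.* See Appendix B.1.

## 5 Loss of Emergent Equivariance at Finite Width

We state the assumptions and then reach the main theorem in three steps.

**Assumptions.**

1. No nonzero vector of $\mathbb R^d$ is fixed by all of $G$.
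2. The labels are centered: $\sum_iy_i=0$.
3. Either sampling is independent, or it is shared, $G=SO(d)$ with $d\ge3$, and the $x_i$ are pairwise linearly independent.
4. The initialization $p$ has a finite first moment, and $p(L<L(0))>0$.

The last condition says that there is something to learn. It holds for nondegenerate Gaussian $p$ and all small $\lambda$ as soon as some network has $\langle f_\theta,y\rangle\ne0$, as one sees by rescaling the output layer.

For example, take $G=SO(d)$, $\sigma=\tanh$, and two inputs of different norms with labels $\pm1$. Every architecture contains networks $\phi(w\cdot x)$ with $\phi''(0)\neq0$. Their orbit means $\phi(0)+\phi''(0)|w|^2|x|^2/(2d)+O(|w|^3)$ distinguish the two inputs for small $w\ne0$.

**Step 1: Few critical points survive sampling.** Write $L_N=L+N^{-1/2}Z_N$. The fields $Z_N$ converge in law to a Gaussian field $Z$ in a Hilbert space $\mathcal H$ of analytic functions. The critical set of $L$ is a finite union of manifolds $\Gamma$, the strata of a Thom stratification. Appendix A gives both constructions. For $z\in\mathcal H$, let
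$$S(z)=\bigcup_{\Gamma\subset\operatorname{Crit}L}\{\theta\in\Gamma:\nabla z(\theta)\perp T_\theta\Gamma\}.$$
If $\Gamma$ is a group orbit of minima, it contributes the critical points of the tilt $z$ along that orbit.

**Lemma 5.1 (Surviving critical points).**

*(a) Suppose $z_j\to z$ in $\mathcal H$, $\theta_j\to\theta$ in $B$, $N_j\to\infty$, and $\sqrt{N_j}\,\nabla L(\theta_j)+\nabla z_j(\theta_j)\to0$. Then $\theta\in S(z)$.*

*(b) Almost surely, $S(Z)$ has finitely many connected components, and $\ell_\theta-\ell_{\theta'}$ is constant on $K$ whenever $\theta,\theta'$ lie in the same component.*

*Proof.* See Appendix B.2.

**Step 2: The survivors cannot average to a useful invariant function.**

**Lemma 5.2 (Rigidity).**

*(a) If a finite linear combination $F$ of networks is constant on an orbit $Gx$, then $F(x)=F(0)$.*

*(b) Let $\mathcal C\subset\mathbb R^P$ be connected, with $\ell_\theta-\ell_{\theta'}$ constant on $K$ for all $\theta,\theta'\in\mathcal C$. Then the restrictions $f_\theta|_{\mathcal M}$, $\theta\in\mathcal C$, span a finite-dimensional space.*

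*Proof.* See Appendix B.3.

Hence an invariant average over $S(Z)$ takes the same value on all training inputs and is uncorrelated with the labels. Compactness makes this uniform in $N$. For a probability measure $\nu$ on $B$, put
$$f_\nu=\int f_\theta\,d\nu,\qquad e_N(\nu)=\int\min\big(1,N|\nabla L_N|^2\big)\,d\nu .$$

**Proposition 5.3 (Stationary ensembles).** *Under Assumptions 1–3, for all $\kappa,\delta>0$ there is $c>0$ such that, for all large $N$, the following holds with probability at least $1-\delta$. Every $\nu$ with $e_N(\nu)\le c$ and $\langle f_\nu,y\rangle\ge\kappa$ has $\Delta(f_\nu)>c$.*

*Proof.* See Appendix B.4.

**Step 3: Members are nearly stationary most of the time.**

**Lemma 5.4 (Time spent moving).** *For each $A>0$ there is $C$ such that, for all large $N$, the bound $\|Z_N\|_{C^1(B)}\le A$ implies*
$$\int_0^\infty\min\big(1,N|\nabla L_N(\theta_t)|^2\big)\,dt\le C\sqrt N$$
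*for every trajectory that stays in $B$.*

*Proof.* See Appendix B.5.

Stationarity in the output layer prevents members from being negatively correlated with the labels. They therefore cannot cancel each other's progress, and Proposition 5.3 applies to the trained ensemble.

**Theorem 5.5 (Finite lifetime of emergent equivariance).** *Under Assumptions 1–4, for every $\delta>0$ there are $c,C>0$, independent of $N$, such that for all large $N$, with probability at least $1-\delta$ over the augmentations,*
$$\operatorname{Leb}\{t\ge0:\Delta(\bar f_t)\le c\}\le C\sqrt N\qquad\text{and}\qquad\Delta(\bar f_\infty)\ge c .$$

*Proof.* See Appendix B.5.

In particular, $\liminf_{N}\mathbb E\,\Delta(\bar f_\infty)>0$.

## 6 Limitations: Sharpness and Scope

**Training time.** The group acts on parameters by replacing the first-layer weights $W$ with $Wg^{-1}$. The usual centered Gaussian initializations are invariant under this action.

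**Theorem 6.1 (Persistence).** *Suppose $p$ is invariant and has a finite first moment, and the flow of $L$ converges to a local minimum from $p$-almost every starting point. If $t_N=o(\sqrt N)$, then $\mathbb E\sup_{t\le t_N}\Delta(\bar f_t)\to0$.*

*Proof.* See Appendix B.6.

The minima may be degenerate. Whenever $\inf L<L(0)$, some initialization satisfies both this hypothesis and Assumption 4. Indeed, $L$ has finitely many critical values, so one can condition a standard Gaussian on $\{L<\inf L+\tau\}$ with $\tau$ small. Thus the order $\sqrt N$ cannot be improved for any architecture or task covered by Theorem 5.5.

**Width.** The constant in Theorem 5.5 may depend on the architecture. For one activation, we can remove its dependence on the width at fixed $\lambda$.

**Theorem 6.2 (All widths at once).** *Let $\sigma=\tanh^2$, fix the depth, the data and $\lambda$, and make Assumptions 1–3. For all $\kappa,\delta,L_{\max}>0$ there is $c>0$ such that, for all large $N$, the following holds with probability at least $1-\delta$, simultaneously for all layer widths and initializations. If the members converge to points with $L_N\le L_{\max}$, and $\langle\bar f_\infty,y\rangle\ge\kappa$, then $\Delta(\bar f_\infty)>c$. With one hidden layer, the condition on $L_N$ can be dropped.*

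*Proof.* See Appendix B.7.

The correlation condition holds whenever the ensemble's mean squared error on the fully augmented data is at least $2\kappa$ below that of the zero predictor.

**Kernel limit.** The effect is absent from linearized training with the same ridge penalty, by a standard estimate. For a continuous invariant kernel $\Theta$, the mean predictor solves $\dot u^N=b_N-(T_N+\lambda)u^N$, $u^N_0=0$, in the kernel's Hilbert space. Here $b_N$ and $T_N$ are the sample means of $y\,\Theta(x,\cdot)$ and $\Theta(x,\cdot)\otimes\Theta(x,\cdot)$. Let $u,b,T$ be their fully augmented counterparts, so that $u_t$ is invariant. Duhamel's formula gives
$$\sup_t\|u^N_t-u_t\|\le\lambda^{-1}\|b_N-b\|+\lambda^{-2}\|b\|\,\|T_N-T\|,$$
which has expectation $O(N^{-1/2})$.

**Other augmentation schemes.** Let $p$ be invariant. Augmenting with a finite subgroup makes $\bar f_\infty$ invariant under that subgroup. Lemma 4.1 bounds its Lipschitz constant, so $\Delta(\bar f_\infty)=O(\epsilon)$. For $SO(2)$, $N$ equally spaced angles therefore give error $O(1/N)$, whereas $N$ random angles per sample give no decay.

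If each member draws its own augmentations, the joint law of data and initialization is invariant, and the mean over both is exactly invariant. The failure comes from sharing one draw.

**Remaining restrictions.** Our constants come from compactness and are not explicit, so the theorems do not say how large the error is in practice. The proofs do not cover ReLU, vector outputs, or $\lambda=0$.

## 7 Conclusions

Exact emergent equivariance survives at finite width, but it is unstable under sampling of the group. With a shared random training set, the limits $N\to\infty$ and $t\to\infty$ do not commute, and the crossover occurs at $t\asymp\sqrt N$. Separate augmentations for each member avoid the problem. It remains open whether deterministic quadrature rules on $SO(3)$ avoid it, and whether Theorem 6.2 holds for tanh.

## A Tools from Analytic Geometry and Probability

**Łojasiewicz inequality** (Łojasiewicz, 1984). Near a critical point $\theta^*$ of an analytic function $L$, one has $|\nabla L|\ge c|L-L(\theta^*)|^\alpha$ for some $c>0$ and $\alpha\in(\frac12,1)$. Bounded gradient trajectories converge. By compactness, the set $\mathcal V$ of critical values of $L$ is finite, and for some such $c,\alpha$,
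$$|\nabla L|\ge c\operatorname{dist}(L,\mathcal V)^\alpha\quad\text{on }B.\tag{1}$$

**Definable sets** (van den Dries and Miller, 1996). We call a set definable if it is given by a first-order formula in polynomials and in restrictions of analytic functions to compact balls. Such a set is a finite union of connected analytic submanifolds.

**Thom stratification** (Loi, 1997). The ball $B$ has a finite partition into definable $C^2$ submanifolds, called strata, such that $\operatorname{Crit}L$ is a union of strata and the following holds. If points $\theta_j$ of a stratum $\Gamma'$ converge to a point $\theta$ of a stratum $\Gamma$, and $\ker d(L|_{\Gamma'})(\theta_j)$ converges to a subspace $\mathcal T$, then
$$\ker d(L|_\Gamma)(\theta)\subset\mathcal T.\tag{2}$$

**The Gaussian field.** By compactness, the functions $\theta\mapsto\ell_\theta(\mathbf g)$ extend holomorphically to one bounded complex neighborhood $U$ of $B$, with a uniform bound. Let $\mathcal H$ be the real separable Hilbert space of holomorphic functions in $L^2(U)$ that are real at real points. Cauchy's estimates give $\|z\|_{C^1(B)}\le C\|z\|_{\mathcal H}$.

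The central limit theorem in Hilbert space gives $Z_N\to Z$ in law. Since $\mathbb E\|Z_N\|^2_{\mathcal H}$ does not depend on $N$, the norms $\|Z_N\|_{C^1(B)}$ are bounded in probability. The same holds on any other ball.

Write the Karhunen–Loève expansion as $Z=\sum_ks_kh_k$, with $h_k\in\mathcal H$ and independent standard Gaussians $s_k$. Then
$$\operatorname{Var}_{\mathbf g}(\ell_\theta-\ell_{\theta'})=\operatorname{Var}\big(Z(\theta)-Z(\theta')\big)=\sum_k\big(h_k(\theta)-h_k(\theta')\big)^2.\tag{3}$$

## B Proofs

### B.1 Confinement

Let $\|\cdot\|$ be the $L^2$ norm on the fully augmented data. Since $f_\theta$ is linear in $\theta^{\rm out}$,
$$\theta^{\rm out}\cdot\nabla_{\theta^{\rm out}}L=\|f_\theta\|^2-\langle f_\theta,y\rangle+\lambda|\theta^{\rm out}|^2.\tag{4}$$
The same identity holds for $L_N$ with empirical averages. For either flow, $\frac12\frac d{dt}|\theta^{\rm out}|^2\le\frac14\|y\|^2-\lambda|\theta^{\rm out}|^2$, so
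$$|\theta_t^{\rm out}|^2\le\|y\|^2/(4\lambda)+e^{-2\lambda t}|\theta_0|^2 .$$
As $\sigma$ is bounded, this gives the bound on $f_{\theta_t}$.

The inputs, $\sigma$ and $\sigma'$ are bounded. Hence the gradient of the data term with respect to a hidden layer $\theta^l$ is bounded by a fixed polynomial $q_l$ in the norms of the later layers. Thus $\frac d{dt}|\theta^l|\le q_l-\lambda|\theta^l|$ almost everywhere. By downward induction, each layer stays bounded and, after a time depending only on $R_0$, remains in a ball independent of $R_0$. Critical points are constant trajectories, so they lie in $B$. Convergence follows from Appendix A. This proves Lemma 4.1. ∎

### B.2 Surviving critical points

**Proof of Lemma 5.1(a).** We have $\nabla L(\theta)=0$, so $\theta$ lies in a stratum $\Gamma\subset\operatorname{Crit}L$, where $\ker d(L|_\Gamma)(\theta)=T_\theta\Gamma$. Pass to a subsequence along which the $\theta_j$ lie in one stratum $\Gamma'$ and $\ker d(L|_{\Gamma'})(\theta_j)\to\mathcal T$. The vectors $\sqrt{N_j}\nabla L(\theta_j)$ are orthogonal to these kernels and converge to $-\nabla z(\theta)$. By (2), $\nabla z(\theta)\perp T_\theta\Gamma$. ∎

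**Proof of Lemma 5.1(b).** Each $S(z)$ is definable, so it has finitely many components.

Fix a stratum $\Gamma\subset\operatorname{Crit}L$, one function $h=h_k$, and $z'\in\mathcal H$. The set
$$\{(\theta,s)\in\Gamma\times\mathbb R:\nabla(z'+sh)(\theta)\perp T_\theta\Gamma\}$$
is definable, hence a finite union of analytic submanifolds. On each of them the one-form $dz'+s\,dh$ vanishes. Taking its exterior derivative gives $ds\wedge dh=0$. The map $(s,h)$ to $\mathbb R^2$ therefore has rank at most one, and its image is null by Sard's theorem. By Fubini's theorem, $h(S(z'+sh)\cap\Gamma)$ is null for almost every $s$.

Apply this conditionally on $z'=Z-s_kh_k$, which is independent of $s_k$. The event in question is measurable: $\Gamma$ is $\sigma$-compact, so $\{(z,h(\theta)):\theta\in S(z)\cap\Gamma\}$ is an $F_\sigma$ set. Almost surely, then, $h_k(S(Z))$ is null for every $k$.

A connected null subset of $\mathbb R$ has at most one point, so every $h_k$ is constant on each component of $S(Z)$. The claim follows from (3) and continuity in $\mathbf g$. ∎

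### B.3 Rigidity

Call a function a *tanh expression* if it is built from real constants and functions $\tanh(w\cdot x+b)$ by sums, products and composition with $\tanh$. These functions are bounded and analytic, and they include all our networks. Each has the form
$$F(x)=\Psi\big(\tanh(w_1\cdot x+b_1),\dots,\tanh(w_n\cdot x+b_n)\big)$$
with $\Psi$ analytic on $\mathbb R^n$.

For a real matrix $\xi$, the function $t\mapsto F(e^{t\xi}x)$ continues holomorphically, by the same formula, to $\mathbb C\setminus E$, where $E$ is closed, countable and disjoint from $\mathbb R$. To see this, use induction on the expression. The complement of a closed countable set is connected. A holomorphic function on it that is real on $\mathbb R$ takes values in $i\pi(\mathbb Z+\frac12)$ only on a relatively closed discrete subset, which we add to $E$.

**Lemma B.1.** *Let $\xi$ be skew-symmetric. If a tanh expression $F$ is constant on the curve $e^{t\xi}x$, it is constant on the affine span of that curve.*

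*Proof.* Subtract the constant, so that $F$ vanishes on the curve. Write
$$e^{t\xi}x=x_0+\sum_{k=1}^q\big(e^{i\omega_kt}v_k+e^{-i\omega_kt}\bar v_k\big),\qquad0<\omega_1<\dots<\omega_q,$$
and let $V$ be the real span of the vectors $\operatorname{Re}v_k$ and $\operatorname{Im}v_k$. We show that $F(x_0+v)=0$ for $v\in V$. After projecting the weights and absorbing constants, the first-layer functions are $\tanh(w_j\cdot v+b_j)$ with $0\ne w_j\in V$. If none remain, there is nothing to prove.

Put $v(s)=e^{(t_0-is)\xi}x-x_0$. For real $\gamma$,
$$\operatorname{Re}\gamma\cdot v(s)=\sum_k2\cosh(\omega_ks)\operatorname{Re}\big(e^{i\omega_kt_0}\gamma\cdot v_k\big).$$
For each nonzero $\gamma\in V$, this tends to $+\infty$ or $-\infty$ as $s\to\infty$, except for countably many $t_0$. Choose $t_0$ so that this holds for every nonzero $\gamma$ in the countable group $\Lambda=\sum_j\mathbb Zw_j$. Declare $\gamma\succ0$ when the limit is $+\infty$. This is a total order on $\Lambda$. Since tanh is odd, we may assume that all $w_j\succ0$.

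Expand $F$ as a power series in the variables $e^{-2w_j\cdot v}$. When all $\operatorname{Re}w_j\cdot v$ are large, we get an absolutely convergent series
$$F(x_0+v)=\sum_{\gamma\in\Lambda_+}C_\gamma e^{-2\gamma\cdot v},\qquad\Lambda_+=\sum_j\mathbb Z_{\ge0}\,w_j .$$
This region contains $v(s)$ for large $s$, and also a neighborhood of $\operatorname{Re}v(s)$ in $V$.

Suppose $\Sigma=\{\gamma:C_\gamma\neq0\}$ is nonempty. Every subset of $\mathbb Z_{\ge0}^n$ has finitely many coordinatewise minimal elements (Dickson's lemma). So there are $\gamma_1\prec\dots\prec\gamma_r$ in $\Sigma$ with $\Sigma\subset\bigcup_a(\gamma_a+\Lambda_+)$.

Fix a large $s_0$. For all sufficiently large $s$, the finitely many quantities $\operatorname{Re}w_j\cdot v(s)$ and $\operatorname{Re}(\gamma_a-\gamma_1)\cdot v(s)$ are at least their values at $s_0$. Every term of
$$\sum_{\gamma\in\Sigma}C_\gamma e^{-2(\gamma-\gamma_1)\cdot v(s)}$$
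is then bounded by its modulus at $s_0$, and each term with $\gamma\ne\gamma_1$ tends to zero. By dominated convergence, the sum tends to $C_{\gamma_1}\ne0$. But the identity theorem gives $F(x_0+v(s))=0$ whenever $t_0-is\notin E$, a contradiction.

Thus $F$ vanishes on an open subset of $x_0+V$, and hence on all of it. ∎

**Proof of Lemma 5.2(a).** Let $\mathcal S=\{x':F(gx')=F(x)\text{ for all }g\in G\}$. This set is closed and nonempty. Apply Lemma B.1 to each $F\circ g$. For $x'\in\mathcal S$ and $\xi$ in the Lie algebra, the affine span of $e^{t\xi}x'$ then lies in $\mathcal S$. This span contains the time average of the curve, which is the orthogonal projection of $x'$ onto $\ker\xi$.

A point of $\mathcal S$ of minimal norm therefore lies in every $\ker\xi$. It is fixed by the connected group $G$, so it is $0$. ∎

**Proof of Lemma 5.2(b).** Write $r_{\theta,i}=f_\theta-y_i$.

*Separating the orbits.* We claim that, for $\theta,\theta'\in\mathcal C$, each $F_i=r_{\theta,i}^2-r_{\theta',i}^2$ is constant on $Gx_i$. For independent sampling, vary $g_i$ alone.

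For shared sampling, $\Phi(M)=\sum_iF_i(Mx_i)$ is a tanh expression on $d\times d$ matrices and is constant on $SO(d)$. Define $\mathcal S$ as in part (a), for $\Phi$, the point $I$, and the action by left multiplication. Let $\Pi$ project onto a coordinate plane. Lemma B.1, applied to rotations of that plane, shows that $\mathcal S$ is preserved by left multiplication with $I-\Pi+a\Pi$ for all $a>0$. For $d\ge3$, these matrices generate all positive diagonal matrices. By the singular value decomposition, $\mathcal S$ contains every matrix of positive determinant. So $\Phi$ is constant everywhere, by analyticity.

Now fix $i$ and $v\in\mathbb R^d$. For $j\ne i$, choose $u_j\perp x_j$ with $u_j\cdot x_i=1$. Differentiating $\Phi$ in all the directions $vu_j^\top$ gives $\partial_v^{m-1}F_i=0$; the case $m=1$ needs no separation. Thus $F_i$ is a bounded polynomial on every line, and so is constant.

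*Taking square roots.* Let $r$ be a tanh expression that is nonconstant on $Gx$. We claim that only countably many $a\in\mathbb R$ allow $r^2+a=\tilde r^2$ on $Gx$ for some tanh expression $\tilde r$.

The exponential map of $G$ is surjective, so some $h(t)=r(e^{t\xi}x)$ is nonconstant. Continue it to $\Omega=\mathbb C\setminus E$. Let $E_0\subset E$ be the closed set of points near which $h$ has no meromorphic extension. Either $E_0$ is empty, or it has an isolated point, because it is closed and countable. By the little or great Picard theorem, respectively, the meromorphic extension omits at most two values. Since $E$ is countable, $h^2(\Omega)$ has countable complement.

Also, $h^2$ has only countably many critical values. For all but countably many $a$, the function $h^2+a$ therefore has a simple zero in $\Omega$. Take a small circle around this zero that avoids the countable exceptional sets of $r$ and $\tilde r$. On it, $h^2+a$ has winding number one, so it is not the square of a continuous function. By the identity theorem, this contradicts $r^2+a=\tilde r^2$ and proves the claim.

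*Conclusion.* Fix $\theta'\in\mathcal C$ and $i$. On $Gx_i$ we have $r_{\theta,i}^2=r_{\theta',i}^2+a(\theta)$, with $a$ continuous on $\mathcal C$. If $r_{\theta',i}$ is constant on this connected orbit, so is every $r_{\theta,i}$.

Otherwise, $a$ has countable range, so $a\equiv0$ by connectedness. Analyticity on $G$ gives $r_{\theta,i}=\pm r_{\theta',i}$ on the orbit, and connectedness of $\mathcal C$ forces the plus sign.

In both cases $f_\theta-f_{\theta'}$ is constant on each $Gx_i$. The span therefore has dimension at most $m+1$. ∎

### B.4 Stationary ensembles

Let $\mathcal F_j\subset\mathcal H$ be the closure of the set of $z$ for which some $N\ge j$ and some probability measure $\nu$ on $B$ satisfy
$$\int\min\big(1,|\sqrt N\nabla L+\nabla z|^2\big)\,d\nu\le\frac1j,\qquad\Delta(f_\nu)\le\frac1j,\qquad\langle f_\nu,y\rangle\ge\kappa .$$
These sets decrease. We show that their intersection contains no $z$ with the properties in Lemma 5.1(b).

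Suppose it contains such a $z$. Choose $z_j\to z$ with witnesses $N_j,\nu_j$, and pass to a subsequence along which $\nu_j\to\nu$ weakly. Then $\Delta(f_\nu)=0$ and $\langle f_\nu,y\rangle\ge\kappa$.

By Markov's inequality, the set where $|\sqrt{N_j}\nabla L+\nabla z_j|^2\le j^{-1/2}$ has $\nu_j$-measure tending to one. Every neighborhood of a point of $\operatorname{supp}\nu$ eventually meets these sets. Lemma 5.1(a) gives $\operatorname{supp}\nu\subset S(z)$.

Apply Lemma 5.2(b) to the finitely many components of $S(z)$. It shows that $f_\nu$ agrees on $\mathcal M$ with a finite linear combination $F$ of networks. By Lemma 5.2(a), $f_\nu=F(0)$ on all of $\mathcal M$. The labels are centered, so $\langle f_\nu,y\rangle=0$, a contradiction.

Hence $\mathbb P(Z\in\mathcal F_j)<\delta$ for some $j$. Since $\mathcal F_j$ is closed, the portmanteau theorem gives $\mathbb P(Z_N\in\mathcal F_j)<\delta$ for large $N$. Proposition 5.3 follows with $c=1/j$. ∎

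### B.5 The lifetime bound

Write $\eta=N^{-1/2}$.

**Proof of Lemma 5.4.** Let $u(t)=\operatorname{dist}(L_N(\theta_t),\mathcal V)$, and recall that $\frac d{dt}L_N(\theta_t)=-|\nabla L_N(\theta_t)|^2$.

The loss values with $u<2A\eta$ have total length at most $4A\eta|\mathcal V|$. Since the loss is monotone, the corresponding times contribute at most $4A|\mathcal V|\sqrt N$ to the integral.

When $u\ge2A\eta$, inequality (1) gives $|\nabla L_N|\ge c(u/2)^\alpha-A\eta\ge c'u^\alpha$ for large $N$, because $\alpha<1$. Changing variables from time to loss, the total duration of these times is at most
$$2|\mathcal V|\,c'^{-2}\int_{2A\eta}^\infty u^{-2\alpha}\,du=O(\eta^{1-2\alpha})=O(\sqrt N).\qquad∎$$

**Proof of Theorem 5.5.** Choose $a>0$ with $p(L\le L(0)-2a)>a$. Take $c$ from Proposition 5.3 with $\kappa=a^2/2$ and failure probability $\delta/2$. Decrease $c$ so that $cR\sup_B|\nabla L|\le a^2/4$.

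Let $p_0$ be $p$ conditioned on $|\theta|\le R_0$, and let $\nu_t$ be its image under the flow. By Lemma 4.1 and the moment assumption, we can fix $R_0$, independently of the augmentations, so that
$$p_0\big(L\le L(0)-2a\big)\ge a,\qquad\sup_{t,x}|\bar f_t(x)-f_{\nu_t}(x)|\le c/4 .$$
For $t\ge T(R_0)$, the measure $\nu_t$ is supported in $B$.

Choose $A$ so that $\|Z_N\|_{C^1}\le A$ on the ball of radius $\max(R,R_0)$ with probability at least $1-\delta/2$. Work on the intersection of this event with the event of Proposition 5.3. By Lemma 5.4, Fubini's theorem and Markov's inequality,
$$\operatorname{Leb}\{t\ge T:e_N(\nu_t)>c\}\le C\sqrt N/c .$$

Consider any other $t\ge T$. Expanding the square in $L$, and using (4), gives respectively
$$\langle f_\theta,y\rangle\ge L(0)-L(\theta),\qquad\langle f_\theta,y\rangle\ge-R|\nabla L(\theta)|\qquad(\theta\in B).$$
Members starting with $L\le L(0)-2a$ satisfy $L(\theta_t)\le L(\theta_0)+2A\eta\le L(0)-a$ for large $N$. Apply the first inequality to them and the second to the rest.

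Where $N|\nabla L_N|^2<1$, we have $|\nabla L|\le(1+A)\eta$. The remaining set has $\nu_t$-measure at most $c$. Therefore, for large $N$,
$$\langle f_{\nu_t},y\rangle\ge a^2-R(1+A)\eta-cR\sup_B|\nabla L|\ge a^2/2 .$$
Proposition 5.3 gives $\Delta(f_{\nu_t})>c$, and so $\Delta(\bar f_t)>c/2$. The exceptional times have measure at most $T+C\sqrt N/c$.

Finally, $\bar f_t\to\bar f_\infty$ uniformly on $\mathcal M$ by dominated convergence. Hence $\Delta(\bar f_\infty)\ge c/2$. Renaming the constants finishes the proof. ∎

### B.6 Persistence

Fix $\theta_0$ whose trajectory $\theta_t$ under $L$ converges to a local minimum $\theta^*$. Let $\theta_t^N$ be its trajectory under $L_N$. Let $\varepsilon=\|L_N-L\|_{C^1}$ on a ball containing the unit neighborhood of the first trajectory. Both $\varepsilon$ and $\varepsilon t_N$ tend to zero in probability.

Put $J=L-L(\theta^*)$. Take any $r<1/3$ small enough that $J\ge0$ and $|\nabla L|\ge cJ^\alpha$ within distance $3r$ of $\theta^*$. Set $\varphi=3J^{1-\alpha}/(c(1-\alpha))$. Choose $T$ with $\varphi(\theta_T)<r$ and $|\theta_t-\theta^*|<r/2$ for $t\ge T$. For small $\varepsilon$, Grönwall's inequality keeps the two trajectories within $r/2$ of each other on $[0,T]$, and gives $\varphi(\theta^N_T)<r$.

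We bound the length of $\theta^N$ from time $T$ until $t_N$ or its first exit from the $3r$-ball.

- As long as $J>\varepsilon$, we have $|\nabla L|\ge c\varepsilon^\alpha\ge2\varepsilon$. Hence $|\dot\theta^N|\le\frac32|\nabla L|$ and $\dot J\le-\frac12|\nabla L|^2\le-\frac c3J^\alpha|\dot\theta^N|$. This part has length at most $\varphi(\theta^N_T)<r$.
- From the first time that $J\le\varepsilon$, the loss $L_N$ can decrease by at most $3\varepsilon$ inside the ball. So $\int|\dot\theta^N|^2dt\le3\varepsilon$. By Cauchy–Schwarz, the remaining length is at most $\sqrt{3\varepsilon t_N}$, which is less than $r$ when $\varepsilon t_N$ is small.

Thus no exit occurs by time $t_N$, and $\sup_{t\le t_N}|\theta^N_t-\theta_t|\le4r$. As $r$ is arbitrarily small, this supremum tends to zero in probability.

By Lemma 4.1 and dominated convergence, the ensembles trained on $L_N$ and $L$ have expected distance tending to zero in the supremum norm on $[0,t_N]\times\mathcal M$. The second ensemble is exactly invariant, as in Nordenfors and Flinth (2024): $G$ acts orthogonally on parameters, preserves $L$ and $p$, and satisfies $f_{g\theta}(x)=f_\theta(g^{-1}x)$. This proves Theorem 6.1. ∎

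### B.7 All widths

For $\sigma=\tanh^2$ we have $|\sigma(s)|\le|s|$ and $|\sigma'(s)|\le2\min(1,|s|)$. Let $\theta$ be a critical point with $L_N\le L_{\max}$. Then $|\theta|^2\le2L_{\max}/\lambda$, and the mean squared residual is at most $2L_{\max}$. On $\mathcal M$, the activation vectors and the gradients of $f_\theta$ with respect to the preactivation vectors therefore have Euclidean norms bounded independently of the widths.

Consider a hidden neuron with incoming parameters $u$, including its bias, and outgoing weights $v$. Stationarity in $u$ and the bound $|\sigma'(s)|\le2|s|$ give
$$\lambda|u|\le C|v|\,|u|,$$
with $C$ independent of $N$ and the widths. If $u=0$, the neuron outputs zero, and stationarity in $v$ gives $v=0$. Every neuron thus has either $u=v=0$ or $|v|\ge\lambda/C$. At most $n_0=\lceil2L_{\max}C^2/\lambda^3\rceil$ neurons are of the second kind.

Adding or deleting neurons with $u=v=0$ changes neither the function nor stationarity. So $\bar f_\infty=f_\nu$ for a measure $\nu$ on the critical points of the fixed architecture with $n_0$ neurons in each hidden layer. This measure has $e_N(\nu)=0$, and Proposition 5.3 for that architecture gives the lower bound.

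With one hidden layer, identity (4) at a critical point gives $|\theta^{\rm out}|^2\le\|y\|^2/(4\lambda)$ and a mean squared residual of at most $\|y\|^2$. Stationarity in $u$ and the boundedness of $\sigma'$ give $|u|\le C'|v|$ for each neuron. Hence $L_N$ is bounded at all critical points, independently of $N$ and the width. This proves Theorem 6.2. ∎
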